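# The Price of a Footpoint: Equivariant Differential Privacy on Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential-wrapped mechanisms achieve differential privacy (DP) on Hadamard manifolds by adding noise in the tangent space of a public footpoint. We determine when such a reference point can be dispensed with. Call a manifold-valued mechanism *footpoint-free* if it commutes with all isometries. On every non-flat symmetric Hadamard manifold, including the symmetric positive definite matrices, private footpoint-free mechanisms exist only above a critical sample size, even if no accuracy is required. For data of radius $r$, this size is exactly $2hr/\varepsilon$ under $\varepsilon$-DP, where $h$ is the volume entropy. It has order $\sqrt r$ under Gaussian DP, $\log r$ under Rényi DP, and, up to lower-order factors, $\log^* r$ under $(\varepsilon,\delta)$-DP. Adding isotropic noise to the Fréchet mean needs order $r$ records in all four cases. Above the threshold, any mechanism can be made equivariant without increasing its worst-case risk, at the privacy cost of releasing one footpoint.

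## 1 Introduction

Covariance matrices, diffusion tensors and image descriptors are usually compared in the affine-invariant metric on symmetric positive definite matrices (SPDM). This metric is chosen so that conclusions do not depend on units or coordinates. The Fréchet mean has that invariance, and one would like a private estimator to have it too.

Reimherr et al. (2021) introduced the Riemannian Laplace mechanism for $\varepsilon$-DP. Jiang et al. (2023) used the Riemannian Gaussian distribution for Gaussian DP (GDP), and Chang et al. (2026) used the heat kernel for Rényi DP (RDP). These three noise distributions respect all isometries. The exponential-wrapped mechanisms of Anonymous (n.d.) attain $\varepsilon$-DP, $(\varepsilon,\delta)$-DP, GDP and RDP at every budget on every Hadamard manifold. They require a footpoint, however, and their error bound contains its distance to the true mean. That paper spends part of its budget on choosing a footpoint in its real-data experiment, and lists footpoint selection as its first open problem.

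This raises two questions. Is a footpoint necessary? If none is given, how many records does it take to produce one privately? Affine-invariant Gaussian estimators (Brown et al., 2021; 2023; Ashtiani & Liaw, 2022) do not answer them, because they may abort on unstable datasets. We answer both on all symmetric Hadamard manifolds.

- We find the critical sample size for footpoint-free release under each of the four privacy notions (Table 1). The four rates are all different.
- We show that isotropic noise around the Fréchet mean needs $\Omega(r)$ records under every notion. Our mechanisms improve on this by using the fact that linear convex hulls of positive definite matrices are very thin in the Riemannian sense.
- We show that a private footpoint makes any mechanism equivariant with no loss of worst-case utility. Under $(\varepsilon,\delta)$-DP this gives an equivariant Fréchet mean with error $O(r\log(1/\delta)/(n\varepsilon))$ once $n$ is about $\log^* r$.

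**Table 1.** Critical sample size as $r\to\infty$, for a fixed manifold and budget. In the last column $\delta$ is a small inverse polynomial in $n$, and $\log^*$ is the iterated logarithm.

| | $\varepsilon$-DP | GDP | RDP | $(\varepsilon,\delta)$-DP |
|---|---|---|---|---|
| Isotropic noise around the mean | $2hr/\varepsilon$ | $\Theta(r)$ | $\Theta(r)$ | $\Theta(r)$ |
| Best footpoint-free mechanism | $2hr/\varepsilon$ | $\Theta(\sqrt r)$ | $\Theta(\log r)$ | $\tilde\Theta(\log^* r)$ |

Section 2 collects background. Section 3 presents the mechanisms and thresholds, and Section 4 treats utility. Proofs are in the appendix.

## 2 Background Materials

### 2.1 Riemannian Geometry

Throughout, $\mathcal M$ is a Hadamard manifold that is a symmetric space and is not flat; see Eberlein (1996). We write $B_t(x)$ for a closed ball and $N_t(A)$ for the closed $t$-neighborhood of a set.

The **volume entropy** is $h=\lim_{t\to\infty}t^{-1}\log\operatorname{vol}B_t(x)>0$. Covering numbers of balls are submultiplicative up to a constant, so $\operatorname{vol}B_t(x)\ge ce^{ht}$ for $t\geq1$. Consequently,
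$$\int_{\mathcal M}e^{-s\,d(x,y)}\,dy<\infty\iff s>h. \tag{1}$$

The main example is the SPDM space $\mathcal P_m$, $m\ge2$. Here $d(x,y)$ is the Euclidean norm of the vector of log-eigenvalues of $x^{-1}y$, and $h=\sqrt{m(m^2-1)/12}$. Let $X\subset\mathcal P_m$ be the matrices of determinant one, on which $\mathrm{SL}_m(\mathbb R)$ acts by $p\mapsto gpg^\top$. Put
$$[p]=p/(\det p)^{1/m},\qquad q=m-1,\qquad d_0=m(m+1)/2.$$
If $z=\sum_{i=1}^m e_ie_i^\top\in X$, then $\{\sum_i e^{u_i}e_ie_i^\top:\sum_i u_i=0\}$ is a **flat** through $z$. The coordinates $u$ identify it isometrically with a Euclidean space of dimension $q$.

### 2.2 Differential Privacy

A dataset $\mathcal D=(x_1,\dots,x_n)\in\mathcal M^n$ is **admissible** if it lies in some ball of radius $r$. Two datasets are **adjacent** if they differ in at most one record and lie in a common ball of radius $r$. This is the usual bounded-ball assumption, with the radius public and the center unspecified. The Fréchet means $\bar x,\bar x'$ of adjacent datasets satisfy $d(\bar x,\bar x')\le2r/n$ (Sturm, 2003).

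A mechanism assigns an output law to each admissible dataset. Let $P,P'$ be its laws on adjacent datasets. The four notions require the following, for all such pairs and all events $E$.

- **$(\varepsilon,\delta)$-DP:** $P(E)\le e^\varepsilon P'(E)+\delta$. The case $\delta=0$ is **$\varepsilon$-DP**.
- **$\mu$-GDP** (Dong et al., 2022): $\Phi^{-1}(P(E))\le\Phi^{-1}(P'(E))+\mu$, where $\Phi$ is the standard normal distribution function.
- **$(\alpha,\varepsilon)$-RDP** (Mironov, 2017): $\mathbb E_P(dP/dP')^{\alpha-1}\le e^{(\alpha-1)\varepsilon}$.

All four are preserved by post-processing and data-independent mixtures, and all have adaptive composition theorems.

In the **interior point problem**, one receives $b$ elements of an ordered set of size $N$ and must return an element between their minimum and maximum. We use two published results.

**Fact 2.1** (Bun et al., 2015). *Solving it with probability $3/4$ under $(1/5,\,1/(50b^2))$-DP requires $b=\Omega(\log^*N)$.*

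**Fact 2.2** (Cohen et al., 2023). *It can be solved with probability $1-\beta$ under $(\varepsilon,\delta)$-DP with $b=O\big(\varepsilon^{-1}\log^*N\cdot\log^{O(1)}(\log^*N/(\varepsilon\delta\beta))\big)$.*

## 3 Footpoint-Free Differential Privacy

**Definition 3.1.** *An $\mathcal M$-valued mechanism $F$ is **footpoint-free** if $F(g\mathcal D)$ and $gF(\mathcal D)$ have the same law for every isometry $g$ and every admissible $\mathcal D$.*

The definition asks for no accuracy. In Euclidean space, the Laplace mechanism satisfies it for every $n$ and every budget. Below, $c$ and $C$ are positive constants that depend only on $\mathcal M$ and may change from line to line.

### 3.1 Pure DP and Isotropic Noise

**Theorem 3.1.** *A footpoint-free $\varepsilon$-DP mechanism exists if and only if $n\varepsilon>2hr$.*

*Proof.* See Appendix A.2. □

The Riemannian Laplace density on $\mathcal P_m$ is known to be integrable only at small enough scales (Hajri et al., 2016). Theorem 3.1 says that when it is not integrable, no footpoint-free substitute exists. The proof is a short packing argument in the style of Hardt & Talwar (2010). Relaxing the privacy notion does not help isotropic noise by more than a constant factor.

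**Proposition 3.2.** *Suppose a footpoint-free mechanism depends on the data only through $\bar x$. If it satisfies any of the four notions with fixed parameters and $\delta\le1/2$, then $n=\Omega(r)$.*

*Proof.* See Appendix A.3. □

### 3.2 The Depth Mechanism for GDP and RDP

By Appendix A.1, it suffices to construct $\mathrm{SL}_m(\mathbb R)$-equivariant mechanisms on $X$. We assume $n,r\geq2$ in the constructions.

View the records as points of the *vector space* of symmetric matrices. The Tukey depth of a matrix is the least number of records in a closed half-space containing it. The matrices of depth at least $k$ form the set
$$T_k=\bigcap_{|I|=n-k+1}\operatorname{conv}\{x_i:i\in I\}.$$
Put $K=\lceil n/(d_0+1)\rceil$. For $1\le k\le K$, let $A_k=[T_k]$ and $U_k=N_1(A_k)$.

Call a decreasing family of sets $F_k(\mathcal D)$ **stable** if it is equivariant and $F_{k+1}(\mathcal D)\subset F_k(\mathcal D')$ for adjacent datasets.

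**Lemma 3.3.** *The families $A_k$ and $U_k$ are nonempty and stable. Moreover, $U_1\subset B_{Cr}(x_1)$ and $\operatorname{vol}U_1\le(nr)^C\operatorname{vol}U_K$.*

*Proof.* See Appendix A.4. □

A ball containing the data has volume exponential in $r$, while $U_1$ has polynomial volume. Algorithm 1 exploits this. Tukey depth was used for private estimation by Beimel et al. (2019), and a truncated exponential mechanism based on it by Brown et al. (2021).

**Algorithm 1: Depth mechanism.** The inputs are $a\in(0,1]$ and an increasing function $\chi$ with $\chi(0)=0$.

1. For $y\in U_1$, set $u(y)=K-\max\{k:y\in U_k\}$.
2. Draw $y\in U_1$ with density proportional to $e^{-\psi(u(y))}$, where $\psi(u)=au+\chi((u-K/2)_+)$.
3. Return $z\in X$ with density proportional to $e^{-2h_Xd(y,z)}$, where $h_X$ is the volume entropy of $X$.

For GDP we take $\chi(v)=a^2v^2$. For RDP we take $\chi(v)=e^{av}-1$, which gives doubly exponential tails as in Bun et al. (2018). Step 3 hides the data-dependent boundary of $U_1$, so no additive $\delta$ remains.

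**Theorem 3.4 (GDP).** *Let $0<\mu\le1$ and $r\ge r_0(\mathcal M,\mu)$. A footpoint-free $\mu$-GDP mechanism exists if $n\ge C\sqrt r/\mu$. None exists if $n\le c\sqrt r/\mu$.*

**Theorem 3.5 (RDP).** *Let $\alpha>1$, $0<\varepsilon\le1$ and $r\ge r_0(\mathcal M,\alpha,\varepsilon)$. A footpoint-free $(\alpha,\varepsilon)$-RDP mechanism exists if $n\ge C(\alpha+1/\varepsilon)\log r$. None exists if $n\le\frac12(\alpha-1)\log r$.*

*Proofs.* See Appendix A.5. □

### 3.3 The Multiscale Mechanism for $(\varepsilon,\delta)$-DP

To go below $\log r$, we need a stable family whose volume ratio does not depend on $r$. We build one from $q$ invariant numbers that describe the widths of the depth regions.

Given $x,y\in X$, choose a basis with $x=\sum e_ie_i^\top$ and $y=\sum e^{u_i}e_ie_i^\top$, where $u_1\ge\dots\ge u_m$. Let $\ell_j(x,y)$ be the $j$-th largest of the $q$ **gaps** $u_i-u_{i+1}$. The **diamond** of $x$ and $y$ (cf. Kapovich et al., 2018) is
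$$\Diamond(x,y)=\Big\{\sum e^{v_i}e_ie_i^\top:\ \sum v_i=0,\ \ 0\le v_i-v_{i+1}\le u_i-u_{i+1}\Big\}.$$
It contains $x$ and $y$ and does not depend on the choice of basis. For a nonempty compact set $A$, let $\Diamond A$ be the closure of $\bigcup_{x,y\in A}\Diamond(x,y)$. Define the **$j$-th width** of $A$ by
$$\lambda_j(A)=\inf_{z\in X}\max_{p\in A}\ell_j(z,p).$$
Both $\Diamond A$ and $\lambda_j(A)$ are monotone in $A$. Write $A_k^j=\Diamond^jA_k$ for $0\le j\le q$.

Let $L=\lfloor K/(2q+1)\rfloor$ and $k_j=2(q-j)L$. Given nonnegative integers $t=(t_1,\dots,t_q)$, put $s_j=\max(1,t_j,\dots,t_q)$ and $s_{q+1}=1$. For $1\le i\le L$, define
$$S_i^0=A_{k_0+i},\qquad S_i^j=A^j_{k_j+i}\cap N_{s_j}(S_i^{j-1}),\qquad W_i=N_1(S_i^q).$$
Call $t$ **good** for $\mathcal D$ if
$$\big\lfloor\lambda_j(A^{j-1}_{k_j+2L})\big\rfloor\le t_j\le\lambda_j(A^{j-1}_{k_j+L})\qquad(1\le j\le q). \tag{2}$$

**Lemma 3.6.** *For each fixed $t$, the family $W_i$ is nonempty and stable. If $t$ is good for $\mathcal D$, then $\operatorname{vol}W_1\le n^C\operatorname{vol}W_L$.*

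*Proof.* See Appendix A.6. □

It remains to find a good $t$ privately. We aggregate estimates from subsamples with an interior point algorithm, as in Nissim et al. (2025).

**Algorithm 2: Multiscale mechanism.** The number of blocks $b$ is set in Appendix A.7.

1. Choose $b$ disjoint random blocks of $n_0=\lfloor n/b\rfloor$ records.
2. For each $j\in\{1,\dots,q\}$ and each block, let $T$ be the set of matrices with depth at least $n_0(k_j+3L/2)/n$ in that block. Compute $\lfloor\lambda_j(\Diamond^{j-1}[T])\rfloor$, or $0$ if $T$ is empty. Let $t_j$ be a private interior point of these $b$ integers.
3. Return $y\in W_2$ with density proportional to $e^{\varepsilon\iota(y)/6}$, where $\iota(y)=\max\{i:y\in W_i\}$.

**Theorem 3.7 ($(\varepsilon,\delta)$-DP).** *Let $0<\varepsilon\le1/5$, $0<\delta\le1/2$ and $r\ge r_0(\mathcal M)$. A footpoint-free $(\varepsilon,\delta)$-DP mechanism exists if*
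$$n\ge C\,\frac{\log^*r}{\varepsilon}\,\log^C\!\Big(\frac{\log^*r}{\varepsilon\delta}\Big). \tag{3}$$
*None exists if $\delta\le1/(50n^2)$ and $n\le c\log^*r$.*

*Proof.* See Appendix A.7. □

Some restriction on $\delta$ is needed, since returning a random record is footpoint-free and $(0,1/n)$-DP.

## 4 Private Fréchet Mean and Utility Guarantee

### 4.1 From a Private Footpoint to an Accurate Estimator

The thresholds of Section 3 are necessary for any equivariant $\mathcal M$-valued estimator. They are also the only obstacle to equivariance.

**Theorem 4.1.** *Let $F$ be footpoint-free. Let $\mathcal A$ be any mechanism with values in a space on which the isometry group acts. Fix $o\in\mathcal M$, draw $p\sim F(\mathcal D)$, draw $g$ uniformly among the isometries with $go=p$, and return $g\mathcal A(g^{-1}\mathcal D)$.*

*This mechanism is equivariant and has the composed privacy guarantee of $F$ and $\mathcal A$. For every invariant loss, its worst-case risk is at most that of $\mathcal A$.*

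*Proof.* See Appendix A.8. □

If $\mathcal A$ is an exponential-wrapped mechanism with footpoint $o$, the result is the same mechanism with the private footpoint $p$. The theorem also covers other outputs, such as principal geodesics.

### 4.2 Utility Guarantee

We now compare the cost of symmetry with the cost of accuracy.

**Theorem 4.2.**

*(a) Suppose a mechanism, which need not be equivariant, has expected error $\mathbb E\,d(\cdot,\bar x)\le r/10$ on all datasets in one known ball of radius $r$. For fixed privacy parameters, $n=\Omega(r)$ under $\varepsilon$-DP, $n=\Omega(\sqrt r)$ under GDP, and $n=\Omega(\log r)$ under RDP.*

*(b) Let $\varepsilon,\delta,r$ be as in Theorem 3.7. For every $n$, there is an $(\varepsilon,\delta)$-DP mechanism whose output $\tilde x$ always satisfies*
$$d(\tilde x,\bar x)\le\frac{Cr\log(1/\delta)}{n\varepsilon}.$$
*If (3) holds with a large enough $C$, it can be taken footpoint-free.*

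*Proof.* See Appendix A.8. □

Under the first three notions, a private footpoint therefore needs at most a constant multiple of the records that accuracy needs anyway. Approximate DP is different. With $\varepsilon=1/5$ and $\delta=1/(50n^2)$, a constant number of records gives error $r/10$ for all large $r$. Yet every equivariant mechanism, however inaccurate, needs $\Omega(\log^*r)$ records.

## 5 Conclusions and Future Directions

We determined how many records are needed to do without a footpoint on a symmetric Hadamard manifold. The answer is exact for pure DP and sharp in its dependence on $r$ for GDP and RDP. For approximate DP it is sharp up to powers of $\log\log^*r$.

Two questions remain. Outside Theorem 3.1, we have not determined how the constants depend on the dimension. Also, our mechanisms establish sample complexity only, and we make no claim about running time.

## References

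Anonymous (n.d.). Exponential-wrapped mechanisms for differential privacy on Hadamard manifolds. Manuscript under double-blind review.

H. Ashtiani and C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. *COLT*, 2022.

A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. *COLT*, 2019.

G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*, 2021.

G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

M. Bun, C. Dwork, G. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.

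X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.

E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

P. Eberlein. *Geometry of Nonpositively Curved Manifolds*. University of Chicago Press, 1996.

Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.

H. Hajri, I. Ilea, S. Said, L. Bombrun, and Y. Berthoumieu. Riemannian Laplace distribution on the space of symmetric positive definite matrices. *Entropy*, 18, 2016.

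M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong, and B. Jiang. Gaussian differential privacy on Riemannian manifolds. *NeurIPS*, 2023.

M. Joswig, B. Sturmfels, and J. Yu. Affine buildings and tropical convexity. *Albanian J. Math.*, 1, 2007.

M. Kapovich, B. Leeb, and J. Porti. A Morse lemma for quasigeodesics in symmetric spaces and Euclidean buildings. *Geom. Topol.*, 22, 2018.

U. Lang and T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *Int. Math. Res. Not.*, 2005.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

K. Nissim, E. Tsfadia, and C. Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. Preprint, 2025.

M. Reimherr, K. Bharath, and C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.

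K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

## A Appendix: Proofs

### A.1 Two Reductions

The structural facts used here are standard (Eberlein, 1996).

**Upper bounds reduce to $X$.** Write $\mathcal M=\mathbb R^e\times\mathcal M'$ with $\mathcal M'$ of noncompact type. On $\mathbb R^e$, spend a fixed fraction of the budget on the mean plus rotation-invariant Laplace noise.

Let $G$ be the identity component of the isometry group of $\mathcal M'$. Its adjoint representation embeds $\mathcal M'$ equivariantly as a closed totally geodesic submanifold of some $X$. The embedding is isometric up to rescaling the irreducible factors, so it changes $r$ by at most a constant factor. Nearest-point projection onto the image commutes with $G$. Hence an $\mathrm{SL}_m(\mathbb R)$-equivariant mechanism on $X$ yields a $G$-equivariant one on $\mathcal M'$.

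Finally, the isometry group of $\mathcal M$ has finitely many components. Choosing $\gamma$ uniformly from a set of representatives and returning $\gamma F(\gamma^{-1}\mathcal D)$ gives full equivariance.

**Lower bounds reduce to the hyperbolic plane.** The space $\mathcal M$ contains a totally geodesic hyperbolic plane $H$, of some curvature $-\kappa^2$, whose orientation-preserving isometries extend to $\mathcal M$. Restrict a footpoint-free mechanism to data in $H$ and project its output onto $H$. After rescaling, we obtain a $\mathrm{PSL}_2(\mathbb R)$-equivariant private mechanism in curvature $-1$, with radius $\rho=\kappa r$.

For a hyperbolic triangle with sides $a,b$, included angle $\theta$ and third side $a'$, the law of cosines gives
$$\cosh a'=\cos^2\tfrac\theta2\cosh(a-b)+\sin^2\tfrac\theta2\cosh(a+b)\ \ge\ (\theta/\pi)^2\cosh a\cosh b. \tag{4}$$

Let $P_x$ be the output law on $(x,\dots,x)$. It is invariant under rotations about $x$. For $x'\ne x$, let $E=\{y:d(y,x')\le d(y,x)\}$ and $\beta=(\cosh d(x,x'))^{-1/2}$. By (4), every $y\in E$ makes an angle at most $\pi\beta$ with $x'$ at $x$. Together with the same argument at $x'$, this gives
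$$P_x(E)\le\beta,\qquad P_{x'}(E)\ge1-\beta. \tag{5}$$

### A.2 Proof of Theorem 3.1

Put $s=n\varepsilon/(2r)$. If $s>h$, the density proportional to $e^{-sd(\bar x,y)}$ exists by (1). Its normalizing constant does not depend on $\bar x$, so it defines a footpoint-free $\varepsilon$-DP mechanism.

Conversely, take such a mechanism on $\mathcal M$, with law $P_x$ on $(x,\dots,x)$. Group privacy gives $P_x\le e^{n\varepsilon}P_{x'}$ whenever $d(x,x')\le2r$. By equivariance, there is an $R$ with $P_y(B_R(y))\ge1/2$ for all $y$. Chaining along a geodesic gives
$$P_o(B_R(y))\ge\tfrac12e^{-n\varepsilon}e^{-sd(o,y)}.$$
The integral of the left side over $y$ is $\operatorname{vol}B_R(o)<\infty$. So $s>h$ by (1). □

### A.3 Proof of Proposition 3.2

Work in $H$, and move one record of $(x,\dots,x)$ by $2\rho$. The mean moves to a point $x'$ with $d(x,x')=2\rho/n$. Thus $P_x$ and $P_{x'}$ are laws on adjacent datasets. Each privacy notion then bounds $\beta$ in (5) below by a positive constant, so $\rho/n$ is bounded. □

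### A.4 Proof of Lemma 3.3

Write $x\approx y$ if $C^{-1}x\preceq y\preceq Cx$ in the Loewner order. This relation is preserved by sums, common rescaling and inversion, and it implies $d([x],[y])\le C$. For finite $V\subset\mathbb R^m$, let $\operatorname{cone}(V)$ be the set of positive definite matrices $\sum_{v\in V}a_vvv^\top$ with $a_v\ge0$.

The next lemma is a real analogue of the covering of a membrane by apartments in an affine building (see Joswig et al., 2007). Its proof is Gram–Schmidt with pivoting.

**Lemma A.1.** *For $z\in X$ and $p\in\operatorname{cone}(V)$, there is an ordered basis $B\subset V$ such that $p\approx p_1\in\operatorname{cone}(B)$ and $p\approx p_2\in\operatorname{cone}(B^z)$. Here $B^z$ is the Gram–Schmidt orthonormalization of $B$ for the inner product $u^\top z^{-1}v$. The constants depend only on $m$.*

*Proof.* We may assume $z=I$. By Carathéodory's theorem, $p=\sum_{w\in W}ww^\top$, where $W$ consists of at most $d_0$ positive multiples of vectors in $V$.

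Successively choose $w_i\in W$ to maximize the distance $\sigma_i>0$ to $\operatorname{span}(w_1,\dots,w_{i-1})$. Let $(e_i)$ be the resulting orthonormal basis, and put $R=\sum\sigma_ie_ie_i^\top$ and $p_1=\sum_{i\le m}w_iw_i^\top$.

In the basis $(e_i)$, all coordinates of all vectors $R^{-1}w$ lie in $[-1,1]$. The vectors $R^{-1}w_i$ form a triangular matrix with unit diagonal. Hence
$$R^{-1}p_1R^{-1}\preceq R^{-1}pR^{-1}\preceq md_0I,\qquad\det(R^{-1}p_1R^{-1})=1.$$
The eigenvalues of both matrices therefore lie in $[(md_0)^{1-m},md_0]$. Take $p_2=R^2$. □

Call $A\subset X$ **tame** if there is a set $V$ with $|V|\le n^C$ such that every point of $A$ is $\approx$ to an element of $\operatorname{cone}(V)$. Points are **$s$-separated** if their pairwise distances are at least $s$.

**Lemma A.2.** *Let $A$ be tame and $1\le s\le t$. Suppose either that $j=q+1$, or that $1\le j\le q$ and $\lambda_j(A)<2s$. Then a ball of radius $2t$ contains at most $n^C(t/s)^{j-1}$ points of any $s$-separated subset of $A$.*

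*Proof.* If $j\le q$, choose $z$ with $\ell_j(z,p)<2s$ for all $p\in A$. Otherwise choose any $z$. By Lemma A.1, each $p\in A$ is within a constant $C_1$ of a point $p'$ on one of $n^C$ flats through $z$.

Suppose $j\le q$. Moving $p$ a distance $C_1$ changes each ordered log-eigenvalue of $z^{-1}p$ by at most $C_1$. So at most $j-1$ gaps of $(z,p')$ exceed $2s+2C_1$. Setting the other gaps to zero shows that $p'$ is within $Cs$ of one of boundedly many $(j-1)$-dimensional subspaces of its flat. For $j=q+1$ this conclusion is trivial.

The points $p'$ arising from the given ball are thus covered by $n^C(t/s)^{j-1}$ balls of radius $s/4$. Enlarging these balls by $C_1$ covers the points $p$. If $s>4C_1$, each enlarged ball contains at most one point of an $s$-separated set. Otherwise it has bounded radius, and by homogeneity it contains boundedly many. □

*Proof of Lemma 3.3.* For $k\le K$, any $d_0+1$ index sets of size $n-k+1$ have a common element. Helly's theorem gives $T_k\ne\emptyset$.

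An index set of size $n-k+1$ contains one of size $n-k$ on which two adjacent datasets agree. So $T_{k+1}(\mathcal D)\subset T_k(\mathcal D')$. The group acts linearly on matrices, so the sets are equivariant.

Every record, and hence every element of $T_1$, lies between $e^{-2r}x_1$ and $e^{2r}x_1$. Thus $U_1\subset B_{Cr}(x_1)$.

The set $A_1$ is tame, with $V$ the union of one eigenbasis for each record. Lemma A.2 with $j=q+1$ and $s=1$ gives $\operatorname{vol}U_1\le(nr)^C$. Finally, $U_K$ contains a unit ball. □

### A.5 Proofs of Theorems 3.4 and 3.5

**Upper bounds.** Algorithm 1 is equivariant by construction. Let $\theta=1/2$ for $\chi(v)=a^2v^2$, and $\theta=1$ for $\chi(v)=e^{av}-1$. Write $Y=\chi((u-K/2)_+)$. In both cases,
$$\psi(u+1)-\psi(u)\le4a(1+Y)^\theta. \tag{6}$$

Let $\Lambda_y$ be the law in Step 3. By Lemma 3.3, $\Lambda_y\le e^{B}\Lambda_{y'}$ for all $y,y'\in U_1$, with $B=Cr$. Assume, with $C$ as in that lemma, that
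$$aK/2\ge C\log(nr),\qquad\chi(K/2-1)\ge B+\log(4/a). \tag{7}$$
We claim that if an event $E$ has probabilities $p>0$ and $p'$ on adjacent datasets, then
$$\log(p/p')\le22a\log^\theta(e/p). \tag{8}$$

Let $\pi$ be the law in Step 2 for the first dataset. Let $Z,Z'$ be the two normalizing constants in that step. Since $Z\ge\operatorname{vol}U_K$,
$$\mathbb E_\pi e^Y\le1+e^{-aK/2}\operatorname{vol}U_1/\operatorname{vol}U_K\le2.$$
In particular, $\pi(u=K-1)\le2e^{-\chi(K/2-1)}\le ae^{-B}/2$.

Put $f(y)=\Lambda_y(E)$. Then $p=\int f\,d\pi$, and $f\le e^Bp$ on $U_1$. It follows that
$$p_0:=\int_{u\le K-2}f\,d\pi\ge(1-a/2)p\geq e^{-a}p.$$
Let $Q$ be the probability measure $p_0^{-1}f\mathbf 1_{u\le K-2}\,\pi$. As $f\le1$, Jensen's inequality gives $\mathbb E_QY\le\log(2/p_0)\le\log(4/p)$. By (6) and concavity,
$$\mathbb E_Q[\psi(u+1)-\psi(u)]\le10a\log^\theta(e/p).$$

By stability, a point with $u\le K-2$ lies in $U_1(\mathcal D')$ and has score at most $u+1$ there. Applying Jensen's inequality again,
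$$Z'p'\ \ge\ Zp_0\,\mathbb E_Qe^{\psi(u)-\psi(u+1)}\ \ge\ Zp\exp\big(-11a\log^\theta(e/p)\big).$$
Taking $E=X$ and exchanging the datasets gives $Z\ge e^{-11a}Z'$. This proves (8).

*GDP.* Put $\tau(p)=\sqrt{\log(e/p)}$. For $p\ge p'$, (8) gives
$$\tau(p')-\tau(p)=\frac{\log(p/p')}{\tau(p)+\tau(p')}\le11a.$$
The corresponding bound holds for the complementary event. Gaussian tail asymptotics give $(\Phi^{-1})'(p)\le C_0(|\tau'(p)|+|\tau'(1-p)|)$ on $(0,1)$, for an absolute constant $C_0\geq1$. Integrating yields $|\Phi^{-1}(p)-\Phi^{-1}(p')|\le22C_0a$. Take $a=\mu/(22C_0)$. For large $r$, (7) holds whenever $n\ge C\sqrt r/\mu$.

*RDP.* Put $\eta=22a$. Applying (8) to the event $\{\log(dP/dP')>\eta v\}$ shows that its $P$-probability is at most $e^{1-v}$. If $(\alpha-1)\eta\le1/2$, then
$$\mathbb E_P(dP/dP')^{\alpha-1}\le\frac{e^{(\alpha-1)\eta}}{1-(\alpha-1)\eta}\le e^{3(\alpha-1)\eta}.$$
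Take $a=\min\{\varepsilon/66,1/(44\alpha)\}$. For large $r$, (7) holds whenever $n\ge C(\alpha+1/\varepsilon)\log r$.

**Lower bounds.** Apply (5) with $d(x,x')=2\rho$, so that $\beta\le\sqrt2e^{-\rho}$. The two constant datasets are joined by $n$ adjacency steps.

Under GDP, $n\mu\ge\Phi^{-1}(1-\beta)-\Phi^{-1}(\beta)\ge c\sqrt r$.

Under RDP, Hölder's inequality gives $p\le(e^\varepsilon p')^{(\alpha-1)/\alpha}$ on adjacent datasets. So each step multiplies $\log(1/p)+(\alpha-1)\varepsilon$ by at most $\alpha/(\alpha-1)$. For large $r$, this gives
$$\kappa r-1\le e^{n/(\alpha-1)}\big(\log2+(\alpha-1)\varepsilon\big),$$
which fails if $n\le\frac12(\alpha-1)\log r$. □

### A.6 Proof of Lemma 3.6

**Lemma A.3.** *If $A$ is tame, then so is $\Diamond A$, with larger constants.*

*Proof.* Let $V^*$ be the union of the dual bases of all bases contained in $V$, so that $|V^*|\le m|V|^m$. By Lemma A.1, the inverse of an element of $\operatorname{cone}(V)$ is $\approx$ to an element of $\operatorname{cone}(V^*)$.

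Let $p\in\Diamond(x,y)$ have exponents $v_i$. The inequalities defining the diamond give
$$v_i=\max_l\min(v_l,\ v_l-u_l+u_i),$$
with the maximum attained at $l=i$. Comparing the coefficients of $e_ie_i^\top$, we obtain
$$p\approx\sum_{l=1}^m\big(e^{-v_l}x^{-1}+e^{u_l-v_l}y^{-1}\big)^{-1}.$$
For $x,y\in A$, each summand is $\approx$ to an element of $\operatorname{cone}(V^{**})$, and hence so is $p$. Taking the closure only enlarges the constant. □

Only $q$ iterations of $\Diamond$ occur, so all the sets $A_k^j$ are tame. They lie in $B_{Cr}(x_1)$, because $d(x,p)\le Cd(x,y)$ for $p\in\Diamond(x,y)$.

All operations defining $W_i$ are monotone and equivariant, so the family is stable. It is nonempty because $S_i^{j-1}\subset S_i^j$.

Now let $t$ be good, and fix $i$. Let $M_j$ be the largest size of an $s_{j+1}$-separated subset of $S_i^j$. We claim that
$$1\le M_0\le n^C,\qquad c\Big(\frac{s_j}{s_{j+1}}\Big)^j\le\frac{M_j}{M_{j-1}}\le n^C\Big(\frac{s_j}{s_{j+1}}\Big)^j. \tag{9}$$
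Since $k_{j-1}=k_j+2L$, (2) and monotonicity give
$$\lambda_j(A^{j-1}_{k_{j-1}+i})<t_j+1\le2s_j,\qquad\lambda_j(A^{j-1}_{k_j+i})\ge t_j. \tag{10}$$

*Upper bounds in (9).* The bound on $M_0$ follows from (10) and Lemma A.2 with index $1$, applied to an arbitrarily large ball. For $j\ge1$, the set $S_i^j$ is covered by $M_{j-1}$ balls of radius $2s_j$. In each ball, apply Lemma A.2 to $A^j_{k_j+i}$ with index $j+1$ and $s=s_{j+1}$. Its hypothesis holds by (10) if $j<q$, and automatically if $j=q$.

*Lower bound in (9).* If $s_j<2s_{j+1}$, it suffices to note that $M_j\ge M_{j-1}$. Otherwise $s_j=t_j$. Take $M_{j-1}$ points of $S_i^{j-1}$ that are $s_j$-separated.

Each such point $z$ lies in $A^{j-1}_{k_j+i}$. By (10), this set contains a point $p$ with $\ell_j(z,p)\ge s_j$. In gap coordinates, $\Diamond(z,p)\subset A^j_{k_j+i}$ then contains a $j$-dimensional cube of side $s_j$ with a vertex at $z$. Gap coordinates are bi-Lipschitz to Euclidean ones. So $S_i^j\cap B_{s_j/4}(z)$ contains at least $c(s_j/s_{j+1})^j$ points that are $s_{j+1}$-separated. Points belonging to different $z$ are at least $s_j/2\ge s_{j+1}$ apart. This proves (9).

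By homogeneity, $\operatorname{vol}W_i$ is comparable to $M_q$. By (9), it is within a factor $n^C$ of $\prod_{j=1}^q(s_j/s_{j+1})^j$. This product does not depend on $i$. □

### A.7 Proof of Theorem 3.7

**Upper bound.** The integers computed in Step 2 of Algorithm 2 lie in $[0,Cr]$ and are invariant under the group. Hence the algorithm is equivariant.

Choose $b$ from Fact 2.2, with privacy parameters $(\varepsilon/(2q),\delta/(3q))$ and failure probability $\delta/(6q)$. A record affects at most one block, so releasing $t$ is $(\varepsilon/2,\delta/3)$-DP.

Half-spaces cut out at most $n^C$ subsets of the records, and $L/n\ge c$. Suppose $n_0\ge C\log(n/\delta)$. By Hoeffding's inequality for sampling without replacement, with probability at least $1-\delta/6$, every block estimates the fraction of records in every half-space to within $L/(2n)$. On this event, each set $T$ in Step 2 satisfies
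$$T_{k_j+2L}\subset T\subset T_{k_j+L}.$$
All block values then satisfy (2), and so does any interior point of them. Thus $t$ is good for $\mathcal D$ with probability at least $1-\delta/3$.

Fix a $t$ that is good for $\mathcal D$, and let $\mathcal D'$ be adjacent. Put $a=\varepsilon/6$ and
$$\eta=e^{2a-aL}\operatorname{vol}W_1(\mathcal D)/\operatorname{vol}W_L(\mathcal D).$$
By Lemma 3.6, $\eta\le\min(a,\delta/3)$ once $L\ge C\varepsilon^{-1}\log(n/(\varepsilon\delta))$.

Let $w,w'$ be the unnormalized densities in Step 3, with integrals $Z,Z'$. Stability gives the following.

- The function $w'$ vanishes outside $W_1(\mathcal D)$. It is at most $e^aw$ on $W_2(\mathcal D)$ and at most $e^{2a}$ elsewhere. So $Z'\le(e^a+\eta)Z\le e^{2a}Z$.
- On $W_3(\mathcal D)$ we have $w\le e^aw'$. The complement of this set has probability at most $\eta$ under $\mathcal D$.

The conditional probabilities $p(t),p'(t)$ of any event $E$ therefore satisfy $p(t)\le\min\{1,e^{\varepsilon/2}p'(t)\}+\eta$. Integrate over $t$, and apply the privacy of $t$ to the $[0,1]$-valued minimum. This gives
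$$P(E)\le e^\varepsilon P'(E)+\delta/3+\eta+\delta/3\le e^\varepsilon P'(E)+\delta.$$
Condition (3) implies the requirements on $n_0$ and $L$.

**Lower bound.** We use the mechanism on $H$ to solve the interior point problem. Fix $o\in H$ and a constant $l$ with $2(\cosh l)^{-1/4}\le1/10$. Let $N=\lfloor\rho/l\rfloor$.

Let $g_1,\dots,g_N$ be independent isometries. Each is a fixed translation moving $o$ by $l$, preceded and followed by independent uniform rotations about $o$. Then $g_i^{-1}$ has the same law as $g_i$. The points $z_i=g_1\cdots g_io$ form a random walk with steps of length $l$ in uniform directions, and they all lie in $B_\rho(o)$.

Given $(i_1,\dots,i_n)\in\{1,\dots,N\}^n$, run the mechanism on $(z_{i_1},\dots,z_{i_n})$ to obtain $y$. Return an index $J$ minimizing $d(y,z_J)$. This procedure is $(\varepsilon,\delta)$-DP.

Let $j=\max_k i_k$. The isometries after $g_j$ are independent of $(y,z_j)$. Put $V_k=(\cosh d(y,z_k))^{-1/4}$. For $k\ge j$, (4) gives
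$$\mathbb E[V_{k+1}\mid y,g_1,\dots,g_k]\le V_k(\cosh l)^{-1/4}\int_0^1v^{-1/2}\,dv\le V_k/10.$$
If $J>j$, then $V_k\ge V_j$ for some $k>j$. By Markov's inequality, this has probability at most $\sum_{k\ge1}10^{-k}=1/9$.

Now let $i=\min_k i_k$, and apply $(g_1\cdots g_i)^{-1}$ to the walk and to $y$. The transformed dataset depends only on $g_{i+1},\dots,g_N$. By equivariance, the transformed output is therefore independent of $g_1,\dots,g_i$. The points $z_i,z_{i-1},z_{i-2},\dots$ become
$$o,\quad g_i^{-1}o,\quad g_i^{-1}g_{i-1}^{-1}o,\ \dots,$$
which is a walk of the same kind. The previous argument gives $\Pr(J<i)\le1/9$.

So $J$ is an interior point with probability at least $7/9>3/4$. Fact 2.1 yields $n=\Omega(\log^*N)=\Omega(\log^*r)$. □

### A.8 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* The stabilizer of $o$ is compact, so the uniform law of $g$ is well defined. Replacing $\mathcal D$ by $\gamma\mathcal D$ replaces $g$ by $\gamma g$ in law, which proves equivariance. The isometry $g$ is a post-processing of $F$, and for fixed $g$ the map $\mathcal D\mapsto g^{-1}\mathcal D$ preserves adjacency. Adaptive composition therefore applies. Conditionally on $g$, the expected loss is the risk of $\mathcal A$ at $g^{-1}\mathcal D$. □

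*Proof of Theorem 4.2(a).* Take $H$ through the center of the ball. By (4), the circle of radius $r$ in $H$ contains at least $ce^{\kappa r/2}$ points at mutual distances greater than $r$. The balls of radius $r/2$ about these points are disjoint. Each has probability at least $4/5$ on the constant dataset at its own center. One of them has probability at most $Ce^{-\kappa r/2}$ on the constant dataset at the center of the circle.

Under $\varepsilon$-DP this gives $e^{n\varepsilon}\ge ce^{\kappa r/2}$. The other two bounds follow as at the end of Appendix A.5. □

*Proof of Theorem 4.2(b).* The first assertion is a routine stable-release argument in the style of Dwork & Lei (2009). Homogeneous Hadamard manifolds have finite Nagata dimension (Lang & Schlichenmaier, 2005). That is, there are constants $k,C$ such that for every $s>0$, $\mathcal M$ is covered by $k$ families of sets of diameter at most $Cs$, with distinct sets in one family more than $s$ apart.

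Put $\Delta=2r/n$. Let $a_i$ be the distance from $\bar x$ to the union of family $i$; it has sensitivity $\Delta$. Truncated Laplace noise (Geng et al., 2020) releases $(a_1,\dots,a_k)$ under $(\varepsilon,\delta)$-DP with each error at most $T=C\Delta\log(1/\delta)/\varepsilon$.

Use the cover with $s=4T+2\Delta$. Select the first $i$ whose noisy value is at most $T$. One exists because some $a_i$ is zero. Return a fixed representative of the set in family $i$ nearest to $\bar x$.

Since $a_i\le2T$, the same set is nearest to the mean of any adjacent dataset. So the output agrees surely with the post-processing that the adjacent dataset would apply to the same noisy values, which proves privacy. The error is at most $2T+Cs$.

For the second assertion, apply Theorem 4.1 to this mechanism and the one from Theorem 3.7, giving each half of the budget. □
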